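# Underdetermined Multidimensional Independent Component Analysis: existence and uniqueness of vector sources from cumulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulant matrices of a mixture of independent sources have a block form, and low rank when the sources are scalar. This paper proves the converse, for any number of sources and with no model assumed beforehand. First, if each even-order cumulant matrix of a sub-Gaussian vector has a block form, with subspaces that may depend on the order, then one family of subspaces serves for all orders above two. Second, when these subspaces meet pairwise only at the origin, the blocks can be taken to be the cumulants of actual independent sources. In particular, a sub-Gaussian vector is, up to Gaussian noise, a mixture of $p$ independent scalar sources if and only if its higher-order cumulant matrices have rank at most $p$. The sub-Gaussian growth condition is sharp. Third, every sub-Gaussian vector has a unique decomposition of this kind into irreducible sources, so that their number and dimensions are determined even when they outnumber the sensors.

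*Keywords:* Multidimensional Independent Component Analysis; Underdetermined mixtures; Higher-order cumulants; Identifiability; Entire characteristic functions.

## 1. Introduction

Multidimensional independent component analysis (MICA) [3] represents an observed vector $\mathbf x\in\mathbb R^m$ as

$$\mathbf x=\mathbf{As}=\mathbf A_1\mathbf s_1+\dots+\mathbf A_p\mathbf s_p, \tag{1}$$

where the sources $\mathbf s_i\in\mathbb R^{n_i}$ are independent. Arrange the cumulants of order $r$ in a matrix $c_r(\mathbf x)$ of size $m^{\lceil r/2\rceil}\times m^{\lfloor r/2\rfloor}$. Model (1) gives

$$c_r(\mathbf x)=\mathcal A_{\lceil r/2\rceil}\operatorname{bdiag}(\mathbf C_1,\dots,\mathbf C_p)\,\mathcal A_{\lfloor r/2\rfloor}',\qquad \mathcal A_k=\big(\otimes^k\mathbf A_1\ \cdots\ \otimes^k\mathbf A_p\big), \tag{2}$$

with $\mathbf C_i=c_r(\mathbf s_i)$. For invertible $\mathbf A$, Ould-Baba, Antoni and Robin [16] derive from (2) a joint block-diagonalization at every order. They also use ranks of cumulant matrices to certify irreducibility and to find the dimensions $n_i$. The scalar case of (2) underlies the cumulant methods for underdetermined mixtures, where $\sum n_i>m$ [1, 5]. Related rank conditions serve as necessary conditions in goodness-of-fit tests [17].

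These works go from the model to the cumulants, whereas the analyst of a data set has to go the other way. When $\mathbf A$ is known and invertible this is easy, since the sources can only be $\mathbf A^{-1}\mathbf x$. When $\mathbf A$ has no left inverse, the sources are not linear functions of the observations, and the blocks in (2) might belong to no probability law. Three questions arise:

- if (2) holds at each order separately, does one mixing matrix serve for all orders?
- do independent sources with these cumulants exist?
- are the irreducible sources, and hence their number and dimensions, unique?

This paper answers all three positively for sub-Gaussian vectors. The last two answers require that the ranges of the $\mathbf A_i$ meet pairwise only at the origin, a condition that can always be met for scalar sources. The simplest consequence is that *the smallest number of independent scalar sources producing $\mathbf x$, up to Gaussian noise, is the largest rank of its higher-order cumulant matrices.* This is a counterpart for independence of the theorems of Kronecker type [4], in which the ranks of moment matrices count the atoms of a measure.

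To our knowledge, earlier results on these questions either compare representations already known to exist or require an invertible $\mathbf A$. For scalar non-Gaussian sources, identifiability of the columns of $\mathbf A$ is due to Kagan, Linnik and Rao [12] and Eriksson and Koivunen [7]; see [8, 19] for recent accounts and extensions. For vector sources and invertible $\mathbf A$, uniqueness is due to Gutch and Theis [11], and cumulant versions are studied in [9].

The proofs use the complex zeros of the Laplace transform. Separating convolution factors by their sheets of zeros is an idea of Lane and Bates [13] in image deconvolution. Entire functions are a classical tool for decomposing laws [15], and they yield identifiability in deconvolution under growth of order below two [10]. Real zero lines are used for overcomplete ICA in [20]. Making a signed function nonnegative by convolution is studied in [6]. We also borrow Darboux's method for Taylor coefficients, exponential tilting, the saddle-point method, and the elimination of sources by differentiation [12]. The main difficulty is to show that the factors defined by the zeros are probability laws.

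Section 2 fixes the setting, and section 3 relates cumulant matrices to zeros. Sections 4, 5 and 6 answer the three questions in turn. Section 7 shows that the hypotheses are needed. The proofs follow in the Appendices.

## 2. Generalities about underdetermined MICA

### 2.1. Notations

Random vectors are centered, and sums of random vectors are sums of independent terms. The product $z\cdot w=\sum z_jw_j$ is bilinear on $\mathbb C^m$. A real subspace $V$ has complexification $V_{\mathbb C}$ and orthogonal projector $\pi_V$, and $\pi_i$ stands for $\pi_{V_i}$. Put

$$F(z)=\mathbb E\,e^{z\cdot\mathbf x},\qquad K=\log F .$$

Near the origin $K=\sum_rK_r$, where $K_r$ is the homogeneous polynomial of degree $r$ whose $r$-th derivatives are the entries of $c_r(\mathbf x)$.

**Definition 1.** A family of subspaces $V_1,\dots,V_p$ of $\mathbb R^m$ *carries* $c_r(\mathbf x)$ if $K_r=\sum_i f_i\circ\pi_i$ for some homogeneous polynomials $f_i$ of degree $r$. The family is *transversal* if $V_i\cap V_j=\{0\}$ for $i\ne j$.

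Thus the ranges of the $\mathbf A_i$ carry $c_r(\mathbf x)$ exactly when (2) holds with some matrices $\mathbf C_i$. Transversality does not bound $p$: any family of distinct lines is transversal.

### 2.2. Assumptions

Three nested classes are considered. The vector $\mathbf x$ is

1. *sub-Gaussian* if $K(t)\le C(1+|t|^2)$ on $\mathbb R^m$;
2. *light-tailed* if $K(t)\le C(1+|t|^\rho)$ for some $1<\rho<2$;
3. *bounded* if $|\mathbf x|\le B$ almost surely for some $B>0$.

The first term refers to tails, not to the sign of the kurtosis. The second means that $\mathbb P(|\mathbf x|>s)\le Ce^{-s^\alpha}$ for some $\alpha>2$. Since $K\ge0$ for centered vectors, an upper bound on $K$ passes to every independent summand. No particular cumulant is assumed to be nonzero.

### 2.3. Indeterminacies

Cumulants of order above two cannot detect Gaussian noise.

**Definition 2.** Write $\mathbf x\approx\mathbf y$ if $\mathbf x+\mathbf g$ and $\mathbf y+\tilde{\mathbf g}$ have the same law for some Gaussian vectors $\mathbf g,\tilde{\mathbf g}$, possibly degenerate.

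For sub-Gaussian vectors this is equivalent to $c_r(\mathbf x)=c_r(\mathbf y)$ for all $r\ge3$, because every real quadratic form is a difference of two nonnegative ones.

## 3. Cumulant matrices and zeros of the Laplace transform

An entire function $f$ has *order at most* $\rho$ if $\log|f(z)|\le C_\varepsilon(1+|z|)^{\rho+\varepsilon}$ for all $\varepsilon>0$. Since $|F(z)|\le F(\operatorname{Re}z)$, the transform of a sub-Gaussian vector has order at most $\rho=2$. For a light-tailed vector one may take $\rho<2$.

The zero set of $F$ is a locally finite union of irreducible complex hypersurfaces, called *sheets*. Counted with their multiplicities, they form the *divisor* $Z$ of $\mathbf x$. It has no real point and is *symmetric*, that is, invariant under complex conjugation. A divisor $D\le Z$ is obtained by lowering multiplicities.

**Definition 3.** The *span* of a sheet $S$ is the smallest real subspace $V(S)$ whose complexification contains the normals to $S$ at all its smooth points.

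Spans are nonzero, and conjugate sheets have the same span.

**Proposition 1.** *Let $F$ have order at most $\rho\in(1,2]$, and let $D\le Z$ be symmetric. There is a unique entire function $F_D$ of order at most $\rho$, with divisor $D$, such that $\log F_D(z)=O(|z|^{\lfloor\rho\rfloor+1})$ at the origin. Moreover:*

*(i) $F_D>0$ on $\mathbb R^m$, and $F_{D_1+D_2}=F_{D_1}F_{D_2}$;*

*(ii) $F=e^PF_Z$ for a real quadratic form $P$, which is zero if $\rho<2$;*

*(iii) if all sheets of $D$ have their span in $V$, then $F_D=F_D\circ\pi_V$.*

*Proof.* See Appendix A. □

Hence the divisor determines a sub-Gaussian vector up to $\approx$, and it determines the law of a light-tailed vector. The next lemma shows that suitable single orders detect all the sheets at once, however far they lie from the origin.

**Lemma 2.** *Let $F$ be any entire function with $F(0)=1$ and with at least one zero, and write $\log F=\sum K_r$. Fix $q\ge1$ and put*

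$$W_r=\operatorname{span}_{\mathbb C}\{\nabla^qK_r(u):u\in\mathbb C^m\}.$$

*There is an infinite set of orders $r$ along which $\operatorname{dist}(\nu^{\otimes q},W_r)\to0$ for the normal $\nu$ at every point of a dense open subset of the zero set.*

*Proof.* See Appendix B. □

## 4. One mixing matrix for all orders

**Theorem 3 (common subspaces).** *Let $\mathbf x$ be sub-Gaussian.*

*(i) A family $V_1,\dots,V_p$ carries $c_r(\mathbf x)$ for all $r\ge3$ if and only if the span of each sheet lies in some $V_i$.*

*(ii) Suppose that for every sufficiently large even $r$, the matrix $c_r(\mathbf x)$ is carried by subspaces of dimensions $n_1,\dots,n_p$, which may depend on $r$. Then one family with these dimensions carries $c_r(\mathbf x)$ for all $r\ge3$.*

*Proof.* See Appendix C. □

Part (ii) is false for general convergent power series, whose homogeneous parts can be chosen independently of each other. Its hypothesis involves neither the odd orders nor the low orders.

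## 5. Existence of the sources

The following theorem is the main result.

**Theorem 4 (from cumulant matrices to sources).** *Suppose that $V_1,\dots,V_p$ carry $c_r(\mathbf x)$ for all $r\ge3$.*

*(i) If $\mathbf x$ is sub-Gaussian and the family is transversal, there are independent vectors $\mathbf x_i$ with values in $V_i$ such that*

$$\mathbf x\approx\mathbf x_1+\dots+\mathbf x_p. \tag{3}$$

*(ii) If $\mathbf x$ is light-tailed and the family is transversal, (3) can be achieved with equality in law.*

*(iii) If $|\mathbf x|\le B$, (3) holds without transversality. More precisely, define $F_D$ with $\rho<2$. For every symmetric $D\le Z$, the function $F_D(z)\exp(25mB^2\,z\cdot z)$ is the Laplace transform of a probability density.*

*Proof.* See Appendix D for (i), and Appendix E for (ii) and (iii). □

For scalar sources, the hypothesis reduces to a condition on ranks.

**Corollary 5 (the ICA case).** *Let $\mathbf x$ be sub-Gaussian and $p\ge1$. The following are equivalent:*

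*(a) $\operatorname{rank}c_{2k}(\mathbf x)\le p$ for all sufficiently large $k$;*

*(b) $\operatorname{rank}c_r(\mathbf x)\le p$ for all $r\ge3$;*

*(c) $\mathbf x\approx\mathbf{As}$ for a real $m\times p$ matrix $\mathbf A$ and a vector $\mathbf s$ with independent entries.*

*If $\mathbf x$ is light-tailed, (c) can be achieved with equality in law.*

*Proof.* See Appendix C. □

**Remark 1.** Finitely many approximate rank conditions already force an approximate model. Given $m,p,\varepsilon$, there are $k_0$ and $\delta>0$ with the following property. If $|\mathbf x|\le1$ and each of $c_4(\mathbf x),c_6(\mathbf x),\dots,c_{2k_0}(\mathbf x)$ is within $\delta$ of a matrix of rank at most $p$, then $\mathbf x$ is within Wasserstein distance $\varepsilon$ of a mixture of $p$ independent scalar sources. Otherwise, a weak limit of counterexamples would satisfy (a) without being such a mixture.

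## 6. Uniqueness and sizing of sources

Irreducibility in [11, 16] excludes only splittings by an invertible matrix. In the underdetermined model, a planar mixture of three scalar sources must also count as reducible.

**Definition 4.** A *transversal decomposition* of $\mathbf x$ is a relation (3) in which the $\mathbf x_i$ are non-Gaussian and take values in the members of a finite transversal family. A non-Gaussian vector is *irreducible* if it has no such decomposition with $p\ge2$.

For a sub-Gaussian $\mathbf y$, let $V(\mathbf y)$ be the sum of the spans of its sheets. By Theorem 3(i), it is the smallest subspace carrying all $c_r(\mathbf y)$, $r\ge3$. Its dimension is that of the source once Gaussian noise is discarded.

**Theorem 6 (uniqueness).** *Let $\mathbf x$ be sub-Gaussian and not Gaussian.*

*(i) There is a transversal decomposition of $\mathbf x$ into irreducible components $\mathbf x_1,\dots,\mathbf x_p$. The number $p$ is unique, and the components are unique up to order and $\approx$. The subspaces $V(\mathbf x_i)$ form the finest transversal family carrying all $c_r(\mathbf x)$, $r\ge3$.*

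*(ii) If $\mathbf x$ is light-tailed, exactly one choice of the laws of these components gives equality in law.*

*(iii) If $\mathbf x$ is bounded, any two decompositions $\mathbf x\approx\sum_i\mathbf x_i\approx\sum_j\mathbf y_j$, transversal or not, have a common refinement. That is, there are independent $\mathbf x_{ij}$ with $\mathbf x_i\approx\sum_j\mathbf x_{ij}$ and $\mathbf y_j\approx\sum_i\mathbf x_{ij}$.*

*Proof.* See Appendix F. □

The source dimensions are therefore determined by the cumulant matrices, whether or not some of them coincide. The maximal-rank condition used for sizing in [16] is not required. Part (iii) contrasts with the classical non-uniqueness of factorizations under convolution [15].

## 7. On the necessity of the assumptions

**Proposition 7.**

*(i) Let $\omega\ge1$ be any nondecreasing unbounded function. There is $\mathbf x\in\mathbb R^2$ with $K(t)\le C\big(1+|t|^2\omega(|t|)\big)$ whose cumulant matrices are all carried by four fixed lines, but such that $\mathbf x\approx\mathbf{As}$ holds for no finite family of independent scalar sources.*

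*(ii) There is a sub-Gaussian $\mathbf x\in\mathbb R^2$ with $\operatorname{rank}c_r(\mathbf x)\le2$ for all $r\ge3$ whose law is not that of any $\mathbf{As}+\mathbf g$, with independent scalar sources and Gaussian $\mathbf g$.*

*(iii) There is $\mathbf x\in\mathbb R^3$, uniform on ten points, whose cumulant matrices are all carried by two fixed planes, but which is not a sum of two independent nonconstant vectors.*

*Proof.* See Appendix G. □

By (i), no weaker growth condition on $K$ can replace sub-Gaussianity in Theorem 4(i) or Corollary 5. By (ii), it may be necessary to add noise to $\mathbf x$ when its tails are Gaussian. By (iii), Theorem 4(ii) needs transversality even for bounded vectors.

## 8. Conclusion

For sub-Gaussian vectors and transversal subspaces, the block form of the cumulant matrices is equivalent to the MICA model up to Gaussian noise. It determines the irreducible sources, whatever their number. For scalar sources, the whole model reduces to a bound on ranks.

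These results concern exact laws, and no sample complexity or efficient algorithm is claimed. The existence of sources in intersecting subspaces is proved here for bounded vectors only, and is left open for general sub-Gaussian vectors.

## Appendix A. Proof of Proposition 1

We use the theorem of Stoll and Lelong on canonical functions [14, Chapter 3]: *a divisor in $\mathbb C^m$ whose counting function has order at most $\rho$ is the divisor of an entire function of order at most $\rho$.* By Jensen's formula it applies to $Z$, hence to $D$.

Two such functions differ by a factor $e^h$ with $h$ entire. Hadamard's theorem, applied on each line through the origin, shows that $h$ is a polynomial of degree at most $\lfloor\rho\rfloor$. This gives the existence and uniqueness of the normalized $F_D$, the product rule, and (ii).

Uniqueness also gives $\overline{F_D(\bar z)}=F_D(z)$. As $F_D$ has no real zero and $F_D(0)=1$, it is positive on $\mathbb R^m$.

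For (iii), each vector of $V^\perp_{\mathbb C}$ is tangent to the sheets of $D$ at all smooth points. These sheets are therefore invariant under translation by $V_{\mathbb C}^\perp$. Thus $F_D\circ\pi_V$ has divisor $D$, and it equals $F_D$ by uniqueness. □

## Appendix B. Proof of Lemma 2

Let $Z^\circ$ be the set of smooth points $z$ of the zero set where the normal satisfies $\nu\cdot z\ne0$. If $\nu\cdot z$ vanished identically on a sheet, that sheet would be invariant under dilations and would contain $0$. So $Z^\circ$ is open and dense in the zero set, and its complement there is a countable union of complex manifolds of dimension at most $m-2$.

Near $z\in Z^\circ$, the zero set has the equation $h_z=1$, where $h_z$ is holomorphic and homogeneous of degree one. Put

$$P_z(r)=r^{-1}\nabla^q(h_z^r)(z).$$

This is a tensor-valued polynomial in $r$ of degree $q-1$, with leading coefficient $(\nu/(\nu\cdot z))^{\otimes q}$.

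*Expansion on a line.* For almost every $u$, the line $\mathbb Cu$ meets the zero set only at points $\lambda_ju\in Z^\circ$. Let $\mu_j\ge1$ be their multiplicities. As $u$ moves, the zero $\lambda_j$ moves as $1/h_j(u)$, where $h_j$ is the homogeneous extension of $h_{\lambda_ju}$.

Apply the residue theorem to $\lambda^{-r}\partial_\lambda\log F(\lambda u)$ on a circle of radius slightly above $T$, and differentiate $q$ times in $u$. For every $T>0$ this gives, as $r\to\infty$,

$$\nabla^qK_r(u)=-\sum_{|\lambda_j|\le T}\mu_j\lambda_j^{-r}Q_j(r)+O(T^{-r}),\qquad Q_j(r)=\frac{\nabla^q(h_j^r)(u)}{r\,h_j(u)^r}=\lambda_j^qP_{\lambda_ju}(r). \tag{B.1}$$

Note that $Q_j$ is unchanged when $h_j$ is multiplied by a constant.

*Choice of lines.* Let $d\ge1$ be the largest integer such that the exterior product $P_{z_1}\wedge\dots\wedge P_{z_d}$ is a nonzero polynomial for some $z_1,\dots,z_d\in Z^\circ$. Small moves of the $z_a$ preserve this property. We may therefore write $z_a=\lambda_a^*u_a$, with $(u_1,\dots,u_d)$ outside any prescribed null set.

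We require that (B.1) hold for each $u_a$. We also require that every coincidence

$$\lambda_{j_1}(u_1)\cdots\lambda_{j_d}(u_d)=\lambda_{l_1}(u_1)\cdots\lambda_{l_d}(u_d) \tag{B.2}$$

persist in a neighborhood of $(u_1,\dots,u_d)$. This excludes only a null set, because the local branches $\lambda_j$ are covered by countably many holomorphic functions on balls.

The factors in (B.2) depend on separate variables. A coincidence thus forces $h_{j_a}/h_{l_a}$ to be constant near $u_a$, and hence $Q_{j_a}=Q_{l_a}$ for every $a$.

*Absence of cancellation.* Put $\Omega(r)=\nabla^qK_r(u_1)\wedge\dots\wedge\nabla^qK_r(u_d)$. Multiplying the expansions (B.1) gives, for every $T$,

$$\Omega(r)=(-1)^d\sum_{|\Lambda|\le T}\Lambda^{-r}\Omega_\Lambda(r)+O(T^{-r}). \tag{B.3}$$

Here $\Lambda$ runs over the distinct products $\lambda_{j_1}(u_1)\cdots\lambda_{j_d}(u_d)$, and the sum is finite. By the preceding paragraph, each $\Omega_\Lambda$ is a positive integer multiple of a single product $Q_{j_1}\wedge\dots\wedge Q_{j_d}$.

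In particular $\Omega_{\Lambda^*}\ne0$ for $\Lambda^*=\prod_a\lambda_a^*$. Take $T=3|\Lambda^*|$. The series $\sum_r\Omega(r)\zeta^r$ continues meromorphically to $|\zeta|<T$, with a pole at $\Lambda^*$. Therefore $|\Omega(r)|\ge(2|\Lambda^*|)^{-r}$ for infinitely many $r$.

Let $z\in Z^\circ$. By maximality of $d$, we have $P_z\wedge\Omega_\Lambda=0$ for all $\Lambda$. So (B.3) gives $P_z(r)\wedge\Omega(r)=O(r^{q}T^{-r})$. Along the orders just found,

$$\operatorname{dist}(P_z(r),W_r)\le\frac{|P_z(r)\wedge\Omega(r)|}{|\Omega(r)|}\longrightarrow0 .$$

Division by $r^{q-1}$ completes the proof. □

## Appendix C. Proofs of Theorem 3 and Corollary 5

If $F$ has no zero, then $\mathbf x$ is Gaussian by Proposition 1, and both statements are immediate. Otherwise apply Lemma 2, with $q=p$, to $F(z)F(-z)$. The logarithm of this function has homogeneous parts $2K_r$ for even $r$ and $0$ for odd $r$. The lemma thus provides a sequence of even orders along which

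$$\operatorname{dist}(\nu^{\otimes p},W_r)\to0, \tag{C.1}$$

for the normals $\nu$ on a dense subset of every sheet of $F$.

*Proof of Theorem 3.* Let $V_1(r),\dots,V_p(r)$ carry $c_r(\mathbf x)$. Pass to a subsequence of these orders along which $V_i(r)\to V_i$.

Suppose that a normal $\nu$ as in (C.1) lies in no $(V_i)_{\mathbb C}$. Choose $w_i\in V_i^\perp$ with $w_i\cdot\nu\ne0$, and $w_i(r)\in V_i(r)^\perp$ tending to $w_i$. Since $\partial_{w_1(r)}\cdots\partial_{w_p(r)}K_r=0$, the tensor $w_1(r)\otimes\dots\otimes w_p(r)$ annihilates $W_r$. By (C.1), $\prod_i(w_i\cdot\nu)=0$, a contradiction.

By density, all normals lie in $\bigcup_i(V_i)_{\mathbb C}$. The smooth part of a sheet is connected, so the identity theorem places its normals in a single $(V_i)_{\mathbb C}$. Applied to a family independent of $r$, this argument proves the direct implication in (i).

Conversely, suppose that every span lies in some $V_i$, and assign each sheet to the first such $i$. This splits $Z$ into symmetric divisors $D_1,\dots,D_p$. Proposition 1 gives

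$$F=e^P\prod_{i=1}^pF_i,\qquad F_i:=F_{D_i}=F_i\circ\pi_i . \tag{C.2}$$

Taking logarithms shows that the family carries $c_r(\mathbf x)$ for all $r\ge3$. This proves (i) and (ii). □

*Proof of Corollary 5.* Identity (2) gives (c)⇒(b), and (b)⇒(a) is clear.

Assume (a), and let $r=2k$ be large, with $k\ge p$. Let $H(j)$ be the dimension of the span of the partial derivatives of order $j$ of $K_r$. Then

$$H(j)=H(r-j),\qquad H(k)=\operatorname{rank}c_{2k}(\mathbf x)\le p,\qquad H(p)=\dim W_r.$$

Moreover, $H$ is the Hilbert function of the ring of constant-coefficient differential operators modulo the annihilator of $K_r$. Macaulay's bound [2, Theorem 4.2.10] implies that $H(j+1)\le H(j)$ whenever $H(j)\le j$. Hence $H(j)\le p$ for all $j\ge k$, and $\dim W_r=H(r-p)\le p$.

By (C.1), the tensors $\nu^{\otimes p}$ span a space of dimension at most $p$. The $p$-th tensor powers of $p+1$ pairwise non-proportional vectors are linearly independent. So there are at most $p$ normal directions, and every sheet is a hyperplane $\nu\cdot z=b$.

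If $\nu$ were not proportional to a real vector, the map $t\mapsto\nu\cdot t$ would send $\mathbb R^m$ onto $\mathbb C$, and the sheet would have a real point. The spans are therefore at most $p$ distinct real lines. Theorems 3(i) and 4 give (c) and the last assertion. □

## Appendix D. Proof of Theorem 4(i)

### D.1. Tools

*Jensen's bound.* An entire function $f$ on $\mathbb C$ with $f(0)=1$ has at most $\log\max_{|\lambda|=es}|f(\lambda)|$ zeros in $|\lambda|\le s$.

*Recentering.* For $f$ entire and positive on $\mathbb R^m$, and for real $\tau$, put

$$f^\tau(z)=\frac{f(\tau+z)}{f(\tau)}\,e^{-z\cdot\nabla\log f(\tau)} .$$

This operation respects products. It maps the Laplace transform of a law to that of a tilted and centered law.

*Inversion.* Let $f$ be entire, with $|f(\zeta)|\le e^{C|\zeta|^2}$, and let $\sigma^2\ge4C>0$. At $\zeta=t+i\xi$, the modulus of $f(\zeta)e^{\sigma^2\zeta\cdot\zeta/2}$ is at most $\exp(\frac34\sigma^2|t|^2-\frac14\sigma^2|\xi|^2)$. Apply Fourier inversion on the contour $\operatorname{Re}\zeta=t$ and optimize over $t$. It follows that this product is the Laplace transform of a continuous function of $y$ bounded by

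$$C_\sigma\,e^{-|y|^2/(3\sigma^2)}. \tag{D.1}$$

Write $E_1(\zeta)=(1-\zeta)e^\zeta$ and $E_2(\zeta)=E_1(\zeta)e^{\zeta^2/2}$. The next lemma is a uniform version of Lindelöf's criterion for finite type.

**Lemma 8.** *Let $f$ be entire of order at most two and positive on $\mathbb R^m$, with $|\log f(t)|\le A|t|^2$ there. Suppose that for every real unit vector $u$ and every $s>0$, the function $f(\lambda u)$ has at most $As^2$ zeros in $|\lambda|\le s$. Then $|f(z)|\le2e^{C|z|^2}$ on $\mathbb C^m$, where $C$ depends only on $A$.*

*Proof.* By Hadamard's theorem, for every $R>0$,

$$f(\lambda u)=e^{b_R\lambda^2}\Psi_R(\lambda),\qquad\Psi_R(\lambda)=\prod_{|\lambda_j|\le R}E_1(\lambda/\lambda_j)\prod_{|\lambda_j|>R}E_2(\lambda/\lambda_j).$$

The number $b_R$ is real, because the zeros come in conjugate pairs. The zero count gives $\sum_{|\lambda_j|\le R}|\lambda_j|^{-1}\le2AR$ and $\sum_{|\lambda_j|>R}|\lambda_j|^{-3}\le3A/R$. Hence $\log|\Psi_R|\le CR^2$ on $|\lambda|\le R$.

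The mean of $\log(|\lambda-\lambda_j|/R)$ over $\lambda\in[0,R/2]$ is bounded below by an absolute constant. Together with the same two sums, this shows that the mean of $\log|\Psi_R|$ over that segment is at least $-CR^2$. Comparison with $|\log f(\lambda u)|\le A\lambda^2$ gives $|b_R|\le C$. Thus $|f(\lambda u)|\le e^{C|\lambda|^2}$ for all complex $\lambda$.

By Cauchy's inequality, the homogeneous part $f_k$ of $f$ is bounded by $s^{-k}e^{Cs^2}$ on the real unit sphere, for every $s>0$. Polarization gives $|f_k(z)|\le(2e|z|/s)^ke^{Cs^2}$ on $\mathbb C^m$. Take $s=4e|z|$ and sum over $k$. □

### D.2. Positivity of the factors

Start from (C.2) with $\rho=2$, discarding any zero subspace. If $p=1$, take $\mathbf x_1=\pi_1\mathbf x$. Let $p\ge2$. It suffices to show that each $F_i$, multiplied by a Gaussian transform, is the transform of a law on $V_i$.

Transversality is used in the form

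$$\pi_j(V_i^\perp)=V_j\qquad(i\ne j). \tag{D.2}$$

Constants below may depend on $\mathbf x$ and on the subspaces, but never on the point $t$ or the scale $R$.

**Step 1. The functions $L_j=\log F_j$ satisfy**

$$\nabla^2L_j(t)\succeq-C\,\mathbf I,\qquad|L_j(t)|\le C|t|^2\qquad(t\in\mathbb R^m). \tag{D.3}$$

The order of $F_j$ gives $L_j(t)\le C(1+|t|)^{5/2}$. Since $\sum L_j=K-P$, the same bound holds for $|L_j|$. For $R\ge1$, put $M_j(t,R)=\mathbb E\,L_j(t+R\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^m$. We claim that for $\ell\ge3$,

$$|\nabla^\ell M_j(t,R)|\le C_\ell R^{2-\ell}(1+|t|/R)^{C_\ell}. \tag{D.4}$$

First let $\ell\ge\max(3,p-1)$. By (D.2), we can replace $p-1$ of the directions of differentiation by vectors of the spaces $V_i^\perp$, $i\ne j$, with the same projections on $V_j$. This leaves the derivative of $M_j$ unchanged, and it annihilates the other $M_i$ and the quadratic term. The result is thus a derivative of $\mathbb E\,K(t+R\xi)$, and (D.4) follows from $|K(t)|\le C(1+|t|^2)$.

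For smaller $\ell\ge3$, use descending induction. We have $\partial_RM_j=R\,\Delta M_j$ and $\nabla^\ell M_j(0,R)=O(R^{5/2-\ell})\to0$. Therefore

$$\nabla^\ell M_j(0,R)=-\int_R^\infty s\,\Delta\nabla^\ell M_j(0,s)\,ds=O(R^{2-\ell}).$$

The mean value theorem and the case $\ell+1$ then give (D.4) for all $t$.

Put $H_j(R)=\nabla^2M_j(0,R)$. The quadratic growth of $K$ gives $\sum_jH_j(R)=O(1)$. Fix $i$, and let $w$ be Gaussian in $V_i^\perp$ with covariance $C_*R^2$ times the identity. By (D.2), if $C_*$ is large enough, then for each $j\ne i$ the vector $\pi_jw$ has the law of $\pi_j(R\xi)+\xi_j$, where $\xi_j$ is an independent Gaussian vector with covariance $O(R^2)$. Hence

$$\mathbb E\,K(t+w)=L_i(t)+\mathbb E\,P(t+w)+\sum_{j\ne i}\mathbb E\,M_j(t+\xi_j,R).$$

The left side is convex in $t$. For $|t|\le R$, (D.4) with $\ell=3$ shows that the Hessian of the $j$-th term of the sum is $H_j(R)+O(1)$. Thus

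$$\nabla^2L_i(t)\succeq H_i(R)-C\,\mathbf I\qquad(|t|\le R).$$

Taking $t=0$ bounds every $H_i(R)$ from above. As their sum is bounded, they are all bounded, and the Hessian bound in (D.3) follows. It gives $L_j(t)\ge-C|t|^2$. The upper bound follows from $\sum L_j=K-P=O(|t|^2)$.

Jensen's bound for $F$, together with Lemma 8, now gives $|F_j(z)|\le2e^{C|z|^2}$.

**Step 2. Tilts that control the other factors.** From now on we treat $F_1$. Put $V=V_1$, $U=V^\perp$ and $d=\dim V$. Fix a constant $A$ larger than the constant in the sub-Gaussian bound on $K$.

For $t\in V$, let $\tau=t+w_t$, where $w_t$ maximizes $K(t+w)-A|w|^2$ over $w\in U$. Then $\log F^\tau(w)\le A|w|^2$ on $U$. Consequently $|F^\tau(w)|\le e^{A|w|^2}$ on $U_{\mathbb C}$.

By (D.3), each $\log F_j^\tau(w)$ is at least $-C|w|^2$. On $U$ their sum is at most $C|w|^2$, so each has modulus at most $C|w|^2$ there. By Jensen's bound for $F^\tau$, each $F_j^\tau(\lambda w)$ has at most $C|w|^2s^2$ zeros in $|\lambda|\le s$.

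For $j\ne1$, (D.2) extends both estimates from $U$ to all real directions. Lemma 8 yields

$$|F_j^\tau(z)|\le2e^{C|z|^2}\qquad(j\ne1), \tag{D.5}$$

uniformly in $t$. Put $G_t=e^{P}\prod_{j\ne1}F_j^\tau$. For real $w\in U$, consider the function

$$\zeta\mapsto F_1(t+\zeta)\,G_t(\zeta+w),\qquad\zeta\in V_{\mathbb C}. \tag{D.6}$$

It equals $F(\tau+w+\zeta)$ times the exponential of a real affine function of $\zeta$. It is therefore the Laplace transform of a finite positive measure $\mu_{t,w}$ on $V$.

**Step 3. A Bézout identity.** Let $\gamma$ be a centered isotropic Gaussian law on $U$ with small variance, and put $N(\zeta)^2=\int|G_t(\zeta+w)|^2d\gamma(w)$. We claim that, uniformly in $t$,

$$e^{-C(1+|\zeta|^2)}\le N(\zeta)\le e^{C(1+|\zeta|^2)}. \tag{D.7}$$

The upper bound follows from (D.5) once the variance is small enough.

For the lower bound, put $R=1+|\zeta|$, fix $j\ne1$, and let $\psi(w)=R^{-2}\log|F_j^\tau(\zeta+Rw)|$ on $U_{\mathbb C}$. This function is plurisubharmonic and at most $C(1+|w|^2)$. By (D.2), there is $w_0$ with $|w_0|\le C_1$ and $\pi_j(\zeta+Rw_0)=0$. Then $\psi(w_0)=0$.

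Fix a smooth bounded planar domain $\mathcal O$ that contains the closed disc of radius $C_1$ and whose boundary contains a segment $I$ of the real axis. Its Poisson kernel is bounded below by a positive constant for poles in that disc. Let $C_2$ be a uniform upper bound for $\psi$ on $\overline{\mathcal O}^{\,m-d}$, in real orthonormal coordinates of $U$. The Poisson inequality at $w_0$, applied in each coordinate, gives

$$\int_{I^{m-d}}(C_2-\psi)\le C\,\big(C_2-\psi(w_0)\big)=C\,C_2 .$$

Summing over $j$, the mean of $\log|G_t(\zeta+w)|$ over the real cube $R\,I^{m-d}$ is at least $-CR^2$. On this cube the density of $\gamma$ is at least $e^{-CR^2}$. Concavity of the logarithm now gives the lower bound in (D.7).

We use the following case of Skoda's division theorem [18, Théorème 1, for sequences, with $\alpha=2$]. *Let $g_1,g_2,\dots$ be entire on $\mathbb C^d$, with $|g|^2=\sum|g_k|^2$ locally bounded. Let $\varphi$ be plurisubharmonic, and suppose that $\mathcal I=\int|g|^{-4d-2}e^{-\varphi}<\infty$. Then there are entire functions $a_k$ with $\sum a_kg_k=1$ and $\int\sum|a_k|^2\,|g|^{-4d}e^{-\varphi}\le2\mathcal I$.*

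Take for $g_k(\zeta)$ the coefficients of $G_t(\zeta+\cdot)$ in a real orthonormal basis $(\eta_k)$ of $L^2(\gamma)$, so that $|g|=N$. Take for $\varphi$ a large multiple of $|\zeta|^2$. By (D.7), the function $a(\zeta,w)=\sum a_k(\zeta)\eta_k(w)$ satisfies

$$\iint|a(\zeta,w)|^2e^{-C|\zeta|^2}\,d\zeta\,d\gamma(w)\le C .$$

It is entire in $\zeta$ for almost every $w$. The submean inequality gives a nonnegative function $b$ such that

$$\int a(\zeta,w)\,G_t(\zeta+w)\,d\gamma(w)=1,\qquad|a(\zeta,w)|\le b(w)e^{C|\zeta|^2},\qquad\int b^2d\gamma\le C. \tag{D.8}$$

The functions $a$ and $b$ depend on $t$, but the constants do not.

**Step 4. A convolution inequality.** Choose $\sigma$, independently of $t$, so large that (D.1) applies with all the growth constants above. Put $\Gamma(\zeta)=e^{\sigma^2\zeta\cdot\zeta/2}$. Let $v$ be the real function on $V$ with Laplace transform $F_1\Gamma$, and put $v_t(y)=e^{t\cdot y}v(y)$. Up to a translation and a positive factor, $v_t$ is the function $u_t$ with transform $F_1(t+\zeta)\Gamma(\zeta)$.

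Multiply the identity in (D.8) by this transform. By (D.6),

$$u_t=\int\alpha_w*\mu_{t,w}\,d\gamma(w),$$

where $\alpha_w$ has transform $a(\cdot,w)\Gamma$. By (D.1), $|\alpha_w|\le Cb(w)\,\phi$, where $\phi$ is the Gaussian density with transform $\Gamma^2$. Since the measures $\mu_{t,w}$ are positive,

$$|u_t|\le C\int b(w)\,\phi*\mu_{t,w}\,d\gamma(w).$$

The Laplace transform of the right side is

$$F_1(t+\zeta)\Gamma(\zeta)\cdot\Big[C\,\Gamma(\zeta)\int b(w)G_t(\zeta+w)\,d\gamma(w)\Big].$$

By the Cauchy–Schwarz inequality, (D.7) and (D.1), the bracket is the transform of a real function $J_t$ with Gaussian decay, uniformly in $t$. Thus $|u_t|\le u_t*J_t$, and hence

$$|v_t|\le v_t*J_t,\qquad|J_t(h)|\le C_3\,e^{-|h|^2/(3\sigma^2)}\qquad\text{for all }t\in V. \tag{D.9}$$

Put $\theta_t=\int J_t$. Integrating (D.9) and using $\int v_t>0$ gives $1\le\theta_t\le C_4$.

**Step 5. Summation over the tilts.** Let $\chi(y)=e^{-|y|^2/(2\kappa^2)}$, with $\kappa$ to be chosen. For $y_0,y_1\in V$, put

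$$X(y)=\chi(y-y_0)\chi(y-y_1).$$

Then $X(y)=c\,e^{t\cdot y}\chi(y-y_1)^2$, with $c>0$ and $t=(y_0-y_1)/\kappa^2$. Integrate (D.9), for this $t$, against $c\,\chi(y-y_1)^2$. This gives

$$\int|v|X\le\int v(y)X(y)\int J_t(h)\frac{\chi(y-y_1+h)^2}{\chi(y-y_1)^2}\,dh\,dy\le\theta_t\int vX+\int|v(y)|X(y)\,\delta(y-y_1)\,dy,$$

where

$$\delta(y)=C_3\int e^{-|h|^2/(3\sigma^2)}\Big|e^{-(2y\cdot h+|h|^2)/\kappa^2}-1\Big|\,dh .$$

Since $1\le\theta_t\le C_4$, it follows that

$$\int vX\ge\int|v(y)|X(y)\big(C_4^{-1}-\delta(y-y_1)\big)dy.$$

Integrate over $y_1$ and divide by $\int\chi$. With $\xi$ standard Gaussian in $V$,

$$\int v(y)\chi(y-y_0)\,dy\ \ge\ \big(C_4^{-1}-\mathbb E\,\delta(\kappa\xi)\big)\int|v(y)|\chi(y-y_0)\,dy .$$

By dominated convergence, $\mathbb E\,\delta(\kappa\xi)\to0$ as $\kappa\to\infty$. This quantity does not depend on $y_0$. For large $\kappa$, therefore, $v*\chi\ge0$ everywhere.

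Thus $F_1(\zeta)\exp\big((\sigma^2+\kappa^2)\zeta\cdot\zeta/2\big)$ is the Laplace transform of a probability density on $V_1$. The same argument applies to every $F_i$, and (C.2) gives (3). □

## Appendix E. Proof of Theorem 4(ii) and (iii)

Use (C.2) with $\rho<2$, so that $P=0$. Comparison of Taylor series gives $|E_1(\zeta)-1|\le1-(1-|\zeta|)e^{|\zeta|}\le e^{|\zeta|^2}-1$. For real $\tau$ and $u\in\mathbb C^m$, Hadamard's theorem gives $F_D^\tau(\lambda u)=\prod_lE_1(\lambda/\lambda_l)$, where the $\lambda_l$ are among the zeros of $F(\tau+\lambda u)$. Hence

$$|F_D^\tau(\lambda u)-1|\le\exp\Big(|\lambda|^2\sum_l|\lambda_l|^{-2}\Big)-1. \tag{E.1}$$

*Proof of (ii).* For $0<\varepsilon<1/2$, let $\tau$ maximize $K(w)-\varepsilon|w|^2$ over $U=V_1^\perp$. Since $K(\tau)\ge\varepsilon|\tau|^2$, we have $|\tau|\le CT$ with $T=\varepsilon^{-1/(2-\rho)}$. As in Step 2 of Appendix D, $|F^\tau(w)|\le e^{\varepsilon|w|^2}$ on $U_{\mathbb C}$.

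For a unit vector $u\in U_{\mathbb C}$, let $n(s)$ count the zeros of $F(\tau+\lambda u)$ in $|\lambda|\le s$. Jensen's bound for $F^\tau$ gives $n(s)\le e^2\varepsilon s^2$. In particular $n(s)=0$ for $s<1/(e\sqrt\varepsilon)$. Since $F(\tau)\ge1$, Jensen's bound for $F(\tau+\lambda u)/F(\tau)$ gives $n(s)\le Cs^\rho$ for $s\ge T$. Therefore

$$\sum_l|\lambda_l|^{-2}\le2\int_0^\infty n(s)s^{-3}ds=O\big(\varepsilon\log(1/\varepsilon)\big).$$

By (E.1) and (D.2), $F_j^\tau\to1$ pointwise on $\mathbb C^m$ as $\varepsilon\to0$, for every $j\ne1$. Also $F_1^\tau=F_1$, because $\tau\in V_1^\perp$. The Laplace transforms $F^\tau$ thus converge to $F_1$.

By Lévy's continuity theorem, $F_1$ is the transform of a law. That law lives in $V_1$, because $F_1=F_1\circ\pi_1$. The same holds for every $F_i$, and $F=\prod F_i$. □

*Proof of (iii).* For real $t$ and a complex unit vector $u$, we have $|F(t+\lambda u)|\le F(t)e^{B|\lambda|}$. By Jensen's bound, the $l$-th zero in order of modulus has modulus at least $l/(eB)$. Thus

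$$\sum_l|\lambda_l|^{-2}\le e^2\pi^2B^2/6<\beta:=12.5\,B^2 .$$

Consequently $|F_D^t(z)-1|\le e^{\beta|z|^2}-1$ and $\|\nabla^2\log F_D(t)\|\le\beta$, for all real $t$.

Put $\sigma^2=4m\beta=50mB^2$. By (D.1), $F_D(z)e^{\sigma^2z\cdot z/2}$ is the Laplace transform of a real function $f$ with integral one. Given $y$, strong convexity provides a real $t$ with $\nabla\log F_D(t)+\sigma^2t=y$.

Inversion on the contour $\operatorname{Re}z=t$ shows that $f(y)$ is a positive multiple of $\mathbb E\,F_D^t(i\xi/\sigma)$, where $\xi$ is standard Gaussian in $\mathbb R^m$. This expectation is real, and it differs from one by at most

$$\mathbb E\,e^{\beta|\xi|^2/\sigma^2}-1=\Big(1-\frac1{2m}\Big)^{-m/2}-1\le\sqrt2-1 .$$

Hence $f>0$. Taking $D=D_i$ and projecting the resulting vector on $V_i$ gives the components in (3). □

## Appendix F. Proof of Theorem 6

(i) Call a finite transversal family of nonzero subspaces *admissible* if the span of every sheet lies in a member, and every member is the sum of the spans it contains. Each span then lies in exactly one member. The family $\{V(\mathbf x)\}$ is admissible.

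A transversal decomposition splits $Z$ into the divisors of its components. These are nonempty, because the components are sub-Gaussian and not Gaussian. So $\{V(\mathbf x_i)\}$ is admissible, and the divisor of $\mathbf x_i$ is the whole part of $Z$ with spans in $V(\mathbf x_i)$. By Proposition 1, the family determines the components up to $\approx$. Conversely, by Theorems 3(i) and 4(i), every admissible family comes from a transversal decomposition.

Two admissible families $\{V_i\}$ and $\{\tilde V_j\}$ have a common admissible refinement. Its members are the nonzero sums of the spans contained in each $V_i\cap\tilde V_j$.

A strict refinement replaces some members by finitely many subspaces of smaller dimension. The list of the numbers of members of dimensions $m,m-1,\dots,1$ then decreases lexicographically. Hence there is an admissible family with no strict refinement. By the preceding paragraph, it refines every admissible family, and so it is unique.

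A component is reducible exactly when its member can be split by an admissible refinement. Thus all components are irreducible exactly when the family is the finest one. Finally, by Theorem 3(i), every transversal family carrying the cumulant matrices shrinks to an admissible one.

(ii) Apply Theorem 4(ii) to the finest family. The summands of a light-tailed vector are light-tailed, so their divisors determine their laws.

(iii) For each sheet, its multiplicities in the $\mathbf x_i$ and in the $\mathbf y_j$ have the same total. Choose a nonnegative integer matrix with these row and column sums, using the same matrix for the conjugate sheet. This defines symmetric divisors $D_{ij}\le Z$. Theorem 4(iii) provides sub-Gaussian vectors $\mathbf x_{ij}$ with these divisors. Proposition 1 gives the required relations. □

## Appendix G. Proof of Proposition 7

Centering plays no role in these examples and is omitted.

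(i) We may assume $\omega(s)\le\log(e+s)$. Fix unit vectors $a_1,a_2,a_3\in\mathbb R^2$ such that no two of $a_1,a_2,a_3$ and $a_0=(1,0)'$ are collinear.

For $k\ge1$, choose $\sigma_k\ge1$ so that the $(1,1)$ entry of $[\sigma_k^2(a_ia_i'+a_ja_j')]^{-1}$ is at most $1/(2k^2)$ for $1\le i<j\le3$. Choose increasing numbers $T_k\ge k$ with $\sum_{l\le k}\sigma_l^2\le\omega(T_k)$. Let $G_k$ be the Laplace transform of

$$(1-\delta_k)\,\mathcal N(0,2^{-k})+\delta_k\,\mathcal N(0,\sigma_k^2),\qquad\delta_k=e^{-\sigma_k^2T_k^2}.$$

Then $\prod_{i=1}^3G_k(a_i\cdot z)$ is the transform of a mixture $f_k$ of eight centered Gaussian densities $\phi_\Sigma$. For each of them,

$$\big((\partial_1+t)^2+k^{-2}\big)\phi_\Sigma(y)=\Big[\big(t-(\Sigma^{-1}y)_1\big)^2-(\Sigma^{-1})_{11}+k^{-2}\Big]\phi_\Sigma(y).$$

If at least two of the three variances defining $\Sigma$ equal $\sigma_k^2$, the bracket is at least $1/(2k^2)$. This includes the matrix $\Sigma_*$ for which all three do.

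In the other cases $\Sigma_*-\Sigma$ is positive definite, so $\phi_\Sigma/\phi_{\Sigma_*}\to0$ at infinity. The bracket is bounded below uniformly in $t$, and the set where it is negative recedes to infinity as $t\to\infty$.

Hence $\big((\partial_1+t_k)^2+k^{-2}\big)f_k\ge0$ for $t_k$ large enough. We also require $t_k\ge4t_{k-1}$, with $t_0=1$. Put

$$Q_k(\zeta)=\frac{(\zeta-t_k)^2+k^{-2}}{t_k^2+k^{-2}}.$$

Then $Q_k(z_1)\prod_iG_k(a_i\cdot z)$ is the Laplace transform of a law.

For real $s$ we have $\log G_k(s)\le\sigma_k^2s^2$. If $|s|\le T_k$, we also have $\log G_k(s)\le2^{-k}s^2+e^{-k^2/2}$. Moreover $|G_k(\zeta)-1|\le G_k(|\zeta|)-1$. So $G=\prod G_k$ and $Q=\prod Q_k$ converge locally uniformly, with

$$\log G(s)\le C\big(1+s^2\omega(|s|)\big),\qquad\log|Q(\zeta)|\le C|\zeta|.$$

By Lévy's theorem, $F(z)=Q(z_1)\prod_iG(a_i\cdot z)$ is the transform of a vector $\mathbf x$. It has the required growth, and its cumulant matrices are carried by the four lines $\mathbb Ra_i$.

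Suppose $\mathbf x\approx\mathbf{As}$, and merge collinear sources. The source along $a_0$ has a transform of order at most two, with exactly the zeros of $Q$. This transform is therefore $Q$ times the exponential of a quadratic polynomial. Its logarithm is convex on $\mathbb R$, so $(\log Q)''$ is bounded below.

At $t_k+2/k$, however, the $k$-th factor contributes $-6k^2/25$ to $(\log Q)''$, and the other factors contribute negative amounts. This is a contradiction for large $k$.

(ii) Let $\Sigma^{-1}$ have diagonal entries $2/3$ and off-diagonal entries $1/2$, and put

$$F(z)=(1+z_1^2)(1+z_2^2)\,e^{z\cdot\Sigma z/2}.$$

With $\xi=\Sigma^{-1}y$, this is the Laplace transform of

$$\Big[\big(\xi_1^2+\tfrac13\big)\big(\xi_2^2+\tfrac13\big)-2\xi_1\xi_2+\tfrac12\Big]\phi_\Sigma(y).$$

The bracket is at least $(|\xi_1\xi_2|-\frac23)^2+\frac16$, so this is a sub-Gaussian density. The two axes carry all $c_r$ with $r\ge3$.

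In a representation $\mathbf{As}+\mathbf g$, merge collinear sources. Comparing zeros shows that the sources along the axes have transforms $(1+\zeta^2)e^{b_i\zeta^2/2}$, and that all other sources are Gaussian. Boundedness of characteristic functions forces $b_i>0$. Nonnegativity of the density at the origin then forces $b_i\ge1$. Hence $\Sigma\succeq\mathbf I$, which is false because $\Sigma^{-1}$ has the eigenvalue $7/6$.

(iii) Let $\mathbf x$ be uniform on the ten exponent vectors of the polynomial

$$(1-v+v^2+u)\big(1+v+w(1+v+v^2)\big)=1+v^3+u(1+v)+w(1+v^2+v^4)+uw(1+v+v^2).$$

Substituting $(u,v,w)=(e^{z_1},e^{z_2},e^{z_3})$ shows that $K$ is the sum of a function of $(z_1,z_2)$ and a function of $(z_2,z_3)$. So two coordinate planes carry all its cumulant matrices.

A decomposition into independent nonconstant vectors would give, after translations, a factorization into two nonconstant polynomials with nonnegative coefficients. The two displayed factors are irreducible, being of degree one in $u$ and in $w$ respectively, with coprime coefficients. The first has coefficients of both signs, so no such factorization exists. □
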